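# Almost sure convergence of the two-parameter Bregman extragradient algorithm for noisy monotone equilibrium problems on polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the two-parameter Bregman extragradient algorithm on a polytope when the bifunction is known only through unbiased samples of bounded variance. For the Kullback–Leibler distance and other entropy-type distances, the iterates converge almost surely to a solution of every smooth monotone equilibrium problem, under three summability conditions on the step sizes. No averaging, growing batches or regularization are used, and the solutions may be nonunique and lie on the boundary. The result extends to Lipschitz pseudomonotone variational inequalities under a boundary nondegeneracy condition. For the Kullback–Leibler distance and nonincreasing extrapolation steps, the three conditions are also necessary for this guarantee, and they force the ratio of the two parameters to be unbounded. With the Euclidean distance the theorem is false. As an application, we give a payoff-based learning rule whose mixed strategies converge almost surely to a Nash equilibrium in every finite two-player zero-sum game.

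**Keywords** Equilibrium problem, stochastic extragradient algorithm, Bregman distance, almost sure convergence, zero-sum game

**AMS 2010 subject classifications** 65K15, 90C33, 62L20, 91A26.

## 1. Introduction

Given a closed convex set $\mathcal S$ and a bifunction $B:\mathcal S\times\mathcal S\to\mathbb R$, the equilibrium problem is to

$$\text{find } v\in\mathcal S \text{ with } B(v,t)\ge 0\quad\text{for all } t\in\mathcal S. \tag{1}$$

The choice $B(v,t)=\langle\Psi(v),t-v\rangle$ gives a variational inequality, which includes convex minimization, saddle point problems and zero-sum games.

Hieu et al. [8] solved (1) by an explicit extragradient algorithm, and Eskandani and Raeisi [5] extended it to Bregman distances. Zeghad [23] then gave the two subproblems different weights $\tau\ge\mu$:

$$\begin{cases} t_m=\arg\min_{t\in\mathcal S}\big(\tau\varrho_mB(v_m,t)+D_\varphi(t,v_m)\big),\\ v_{m+1}=\arg\min_{t\in\mathcal S}\big(\mu\varrho_mB(t_m,t)+D_\varphi(t,v_m)\big).\end{cases}$$

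The evidence in [23] for using two parameters, and for preferring the Kullback–Leibler distance, is numerical. We show that both choices decide whether the method converges once $B$ is observed with noise.

With noise, the classical extragradient method can fail even on bilinear problems [3]. The known remedies for constrained problems average the iterates [13], increase the batch size [12], add a Tikhonov term [16], reuse a sample at several points to correct a bias [19], or assume a strictness property that excludes general zero-sum games [14, 17].

Without constraints, Hsieh et al. [11] found a simpler remedy. They use an extrapolation step $\tau_m$ and an update step $\mu_m$ such that

$$\sum_m\mu_m^2<\infty,\qquad \sum_m\mu_m\tau_m=\infty,\qquad \sum_m\mu_m\tau_m^2<\infty, \tag{2}$$

and prove almost sure convergence of the iterates. An example is $\tau_m=(m+1)^{-1/3}$, $\mu_m=(m+1)^{-2/3}$. An unconstrained version with one sample per iteration appears in [10]. Yoon and Loizou [22] showed that using the same sample in both steps can cause divergence. This leads to the following question: *does separating the two parameters also give convergence under constraints, and for which distances?*

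We answer it on polytopes, for deterministic steps with $\{\tau_m\}$ nonincreasing.

- With an entropy-type distance, (2) gives almost sure convergence for every smooth monotone problem. It also does so for Lipschitz pseudomonotone variational inequalities whose operator is not orthogonal to the whole polytope at any boundary point (Theorem 3.1).
- For variational inequalities, one sample per iteration suffices (Theorem 3.2). In finite two-player zero-sum games, each player needs only her own realized payoff (Theorem 3.3).
- For the Kullback–Leibler distance, each condition in (2) is necessary for convergence on all monotone problems (Theorem 4.1). In particular, no fixed ratio $\tau/\mu$ works.
- With the Euclidean distance, every schedule satisfying (2) fails on some affine monotone problem with a unique solution (Theorem 4.2).

The difficulty lies at the boundary. An energy estimate in the manner of [11] controls a residual that vanishes at every point solving the problem on its own face, and hence at every vertex. Orabona [18] dealt with such points for optimistic multiplicative weights with exact gradients and a constant step. Here $\tau_m\to0$, so the estimate does not even show that the residual tends to zero. It allows the iterates to rest near non-solutions for longer and longer periods, with quick jumps in between. Our main new tool, Lemma 3.3, shows that a coordinate cannot both become extremely small and cause many jumps. Lemma 3.4 then excludes this behavior by counting the time spent at rest.

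Section 2 collects the tools, Section 3 proves the convergence theorems, Section 4 gives the examples that show sharpness, and Section 5 concludes.

## 2. Preliminaries

Throughout,
$$\mathcal S=\{v\in\mathbb R^n: v\ge0,\ Av=b\}$$
is bounded, $A$ has full row rank, and $\mathcal S^\circ=\{v\in\mathcal S:v>0\}$ is nonempty. Slack variables put any polytope in this form. We write $V=\ker A$. Norms are Euclidean, and $C$ denotes a constant that may change from line to line.

**Definition 2.1**
The bifunction $B$ is *monotone* if $B(v,t)+B(t,v)\le0$ for all $v,t\in\mathcal S$. It is *pseudomonotone* if $B(v,t)\ge0$ implies $B(t,v)\le0$.

**Definition 2.2**
A kernel $\varphi(v)=\sum_ih(v_i)$ is of *entropy type* if

1. $h$ is continuous on $[0,\infty)$ and of class $C^2$ on $(0,\infty)$, with $h''>0$;
2. $1/h''$, extended by the value $0$ at $0$, is Lipschitz on bounded intervals.

Its Bregman distance is $D(z,v)=\varphi(z)-\varphi(v)-\langle\nabla\varphi(v),z-v\rangle$ for $z\in\mathcal S$ and $v\in\mathcal S^\circ$.

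Examples are $h(s)=s\log s$, which gives the Kullback–Leibler distance, and $h(s)=-s^q$ with $0<q<1$.

Condition 2 gives $h''(s)\ge1/(Cs)$ on bounded intervals. Hence $h'(s)\to-\infty$ as $s\to0$, and $\varphi$ is strongly convex on $\mathcal S$. For small $s$, convexity gives $h(s)-h(0)\le sh'(s)\le0$, so $sh'(s)\to0$. Consequently,

$$\|z-v\|^2\le C\,D(z,v),\qquad D(z,v)\to0\ \text{ as } v\to z\ \text{ with } z\in\mathcal S\text{ fixed}. \tag{3}$$

**Lemma 2.1**
([7]) If $\Psi$ is continuous on a nonempty compact convex set $K\subset\mathbb R^n$, there is $z\in K$ with $\langle\Psi(z),t-z\rangle\ge0$ for all $t\in K$.

**Lemma 2.2**
([9]) If the face $\mathcal S_q=\{u\in\mathcal S:u_i=0\text{ for }i>q\}$ is nonempty, then $\operatorname{dist}(t,\mathcal S_q)\le C\sum_{i>q}t_i$ for all $t\in\mathcal S$.

**Lemma 2.3**
([20, 21]) The matrices $Q_W=\mathrm{Id}-A^T(AWA^T)^{-1}AW$ are uniformly bounded as $W$ ranges over the positive definite diagonal matrices.

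From now on $\varphi$ is of entropy type, except in Theorem 4.2. For $v\in\mathcal S^\circ$, put
$$W=W(v)=\operatorname{diag}\big(1/h''(v_i)\big),\qquad H(v)=W-WA^T(AWA^T)^{-1}AW.$$

**Lemma 2.4**
The matrix $H(v)$ is symmetric positive semidefinite and extends to a Lipschitz function on $\mathcal S$. If $\langle H(z)g,g\rangle=0$, then $\langle g,u-z\rangle=0$ for every $u\in\mathcal S$ with $\operatorname{supp}u\subset\operatorname{supp}z$.

*Proof*
Weighted least squares gives
$$\langle H(v)g,g\rangle=\min_{y\in g+V^\perp}\langle W(v)y,y\rangle,$$
with the minimum attained at $y=Q_{W(v)}g$. Use this $y$ as a trial point for $v'$, and then exchange $v$ and $v'$. Lemma 2.3 yields
$$|\langle(H(v)-H(v'))g,g\rangle|\le C\|v-v'\|\,\|g\|^2.$$
This proves the first assertion.

For the second, let $v\to z$ in $\mathcal S^\circ$ and take a cluster point $y$ of $Q_{W(v)}g$. Then $y\in g+V^\perp$ and $y_i=0$ on $\operatorname{supp}z$. Hence $\langle g,u-z\rangle=\langle y,u-z\rangle=0$. □

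**Lemma 2.5**
Let $f$ be convex with $L$-Lipschitz gradient on $\mathcal S$. Let $v\in\mathcal S^\circ$, $s>0$, $g=\nabla f(v)$ and $u=\arg\min_{\mathcal S}(sf+D(\cdot,v))$. Then $u\in\mathcal S^\circ$ and

$$\|u-v\|\le Cs\|g\|,\qquad \|u-v+sH(v)g\|\le Cs^2(1+\|g\|^2), \tag{4}$$

$$D(z,u)\le D(z,v)+s\langle g,z-v\rangle+Cs^2(1+\|g\|^2)\quad\text{for all }z\in\mathcal S, \tag{5}$$

where $C$ depends only on $\mathcal S$, $h$ and $L$.

*Proof*
Let $P(\theta)$ maximize $\langle\theta,\cdot\rangle-\varphi$ on $\mathcal S$. Since $h'(0+)=-\infty$, both $P(\theta)$ and $u$ lie in $\mathcal S^\circ$. The optimality conditions give
$$v=P(\nabla\varphi(v)),\qquad u=P(\nabla\varphi(v)-s\nabla f(u)).$$
By the implicit function theorem, the derivative of $P$ is $H\circ P$. It is bounded and Lipschitz by Lemma 2.4, so
$$\|u-v+sH(v)\nabla f(u)\|\le Cs^2\|\nabla f(u)\|^2.$$

The inequality $D(u,v)\le s(f(v)-f(u))\le s\|g\|\|u-v\|$ and (3) give the first bound in (4). Thus $\|\nabla f(u)-g\|\le C\min\{1,s\|g\|\}$, and the second bound follows. The same estimates, inserted in the three-point identity
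$$D(z,u)-D(z,v)=s\langle\nabla f(u),z-u\rangle-D(u,v),$$
give (5). □

## 3. Main results

**Algorithm 3.1** (stochastic two-parameter Bregman extragradient algorithm)

**Initialization:** Choose $v_0\in\mathcal S^\circ$ and deterministic positive sequences $\{\tau_m\}$, $\{\mu_m\}$.

**Step 1:** Draw an estimate $f_m$ of $B(v_m,\cdot)$ and compute
$$t_m=\arg\min_{t\in\mathcal S}\big(\tau_mf_m(t)+D(t,v_m)\big).$$

**Step 2:** Draw an estimate $\tilde f_m$ of $B(t_m,\cdot)$ and compute
$$v_{m+1}=\arg\min_{t\in\mathcal S}\big(\mu_m\tilde f_m(t)+D(t,v_m)\big).$$

Increase $m$ by one and return to Step 1.

**Remark 3.1**
Exact estimates with $\tau_m=\tau\varrho_m$ and $\mu_m=\mu\varrho_m$ give the iteration of [23]. Our steps are prescribed instead of adaptive, and their ratio may vary.

### 3.1. Almost sure convergence

Let $\nabla_2$ denote the gradient in the second argument, and put $\Psi(v)=\nabla_2B(v,v)$.

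**Assumption 3.1**

(H₁) $B(v,v)=0$, each $B(v,\cdot)$ is convex and differentiable, and $\nabla_2B$ is Lipschitz on $\mathcal S\times\mathcal S$.

(H₂) One of the following holds:

- (a) $B$ is monotone;
- (b) $B(v,t)=\langle\Psi(v),t-v\rangle$ is pseudomonotone, and $\Psi(v)\notin V^\perp$ for every $v\in\mathcal S\setminus\mathcal S^\circ$.

**Assumption 3.2**
The functions $f_m,\tilde f_m$ are convex with $L$-Lipschitz gradients, for a fixed $L$. Let $\mathcal F_m$ and $\mathcal G_m$ be the histories just before $f_m$ and $\tilde f_m$ are drawn. The vectors $a_m=\nabla f_m(v_m)$ and $g_m=\nabla\tilde f_m(v_m)$ satisfy
$$\mathbb E[a_m|\mathcal F_m]=\Psi(v_m),\qquad \mathbb E[g_m|\mathcal G_m]=\nabla_2B(t_m,v_m),\qquad \sup_m\mathbb E(\|a_m\|^2+\|g_m\|^2)<\infty.$$

**Assumption 3.3**
The sequence $\{\tau_m\}$ is nonincreasing and (2) holds.

Assumptions 3.1 and 3.3 are in force in all lemmas of this section. They have the following immediate consequences.

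- We have $\tau_m\to0$ and $T_m:=\sum_{k<m}\mu_k\to\infty$.
- The bifunction $B$ is pseudomonotone and Lipschitz, and $B(v,t)\ge\langle\Psi(v),t-v\rangle$.
- The solution set $EQ(B,\mathcal S)$ of (1) equals that of the variational inequality for $\Psi$. It is nonempty by Lemma 2.1.
- The residual $r(v)=\langle H(v)\Psi(v),\Psi(v)\rangle$ is nonnegative and Lipschitz on $\mathcal S$.

The first lemma makes pseudomonotonicity quantitative. Its proof integrates the first-order condition of [15].

**Lemma 3.1**
If no solution lies in $\mathcal S^\circ$, there is $\kappa\ge1$ such that

$$B(t,z)\le-\min\{\kappa a,\ a/\kappa\},\qquad a=\langle\Psi(z),t-z\rangle,\qquad\text{for all } t,z\in\mathcal S. \tag{6}$$

*Proof*
In case (a), $B(t,z)\le-B(z,t)\le-a$, so $\kappa=1$ works.

In case (b), replace $\Psi$ by its orthogonal projection on $V$, which does not change $B$. A zero of $\Psi$ is a solution, so $\Psi$ has no zero and $\|\Psi\|\ge c>0$ on $\mathcal S$. By continuity we may assume $z,t\in\mathcal S^\circ$.

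Put $d=t-z$ and $\psi(s)=\langle\Psi(z+sd),d\rangle$. At $x=z+sd$, let
$$e=d-\psi(s)\Psi(x)/\|\Psi(x)\|^2.$$
Then $e\in V$, $\langle\Psi(x),e\rangle=0$, $\|e\|\le\|d\|$ and $\|d-e\|\le|\psi(s)|/c$. For small $\rho>0$, pseudomonotonicity gives $\langle\Psi(x+\rho e)-\Psi(x),e\rangle\ge0$. Hence
$$\psi(s+\rho)-\psi(s)\ge\langle\Psi(x+\rho d)-\Psi(x+\rho e),d\rangle+\langle\Psi(x+\rho e)-\Psi(x),d-e\rangle\ge-C\rho|\psi(s)|.$$
So $\psi'\ge-C|\psi|$ almost everywhere. Comparison with $y'=-C|y|$ gives $\psi(1)\ge\min\{\kappa\psi(0),\psi(0)/\kappa\}$ with $\kappa=\exp C$, which is (6). □

The next lemma removes the randomness. It allows any rule for choosing $t_m$, as needed in Section 3.2.

**Lemma 3.2**
Let $t_m\in\mathcal S$ be $\mathcal G_m$-measurable. Let $v_{m+1}$ be given by Step 2, where $\tilde f_m$ is convex with $L$-Lipschitz gradient and $\mathbb E[g_m|\mathcal G_m]=\nabla_2B(t_m,v_m)$. Suppose that

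$$\sum_m\mu_m^2\,\mathbb E\|g_m\|^2<\infty,\qquad \mathbb E\|t_m-v_m\|^2\le C\tau_m^2, \tag{7}$$

$$\sum_m\mu_m\zeta_m\ \text{ converges a.s., where }\ \zeta_m=\langle\Psi(v_m),t_m-v_m\rangle+\tau_mr(v_m). \tag{8}$$

Then almost surely there are numbers $\epsilon_l\downarrow0$ such that

$$D(z,v_m)\le D(z,v_l)+\sum_{k=l}^{m-1}\mu_kB(t_k,z)+\epsilon_l\qquad\text{for all } z\in\mathcal S,\ l\le m, \tag{9}$$

and

$$\sum_m\mu_m\tau_mr(v_m)<\infty,\qquad\sum_m\mu_m\|t_m-v_m\|^2<\infty. \tag{10}$$

*Proof*
The second series in (10) has finite expectation. Put $U_m=g_m-\nabla_2B(t_m,v_m)$. By convexity,
$$\langle\nabla_2B(t_m,v_m),z-v_m\rangle\le B(t_m,z)-B(t_m,v_m),$$
and
$$-B(t_m,v_m)\le\langle\Psi(t_m),t_m-v_m\rangle\le\zeta_m-\tau_mr(v_m)+C\|t_m-v_m\|^2.$$
Together with (5), this gives
$$D(z,v_{m+1})\le D(z,v_m)+\mu_mB(t_m,z)-\mu_m\tau_mr(v_m)+E_m(z),$$
where
$$E_m(z)=\mu_m\langle U_m,z-v_m\rangle+\mu_m\zeta_m+C\mu_m\|t_m-v_m\|^2+C\mu_m^2(1+\|g_m\|^2).$$

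The martingales $\sum\mu_mU_m$ and $\sum\mu_m\langle U_m,v_m\rangle$ are bounded in $L^2$. Therefore, almost surely, $\sum E_m(z)$ converges uniformly in $z\in\mathcal S$. Summation gives (9). If $z$ is a solution, then $B(t_m,z)\le0$, and summation gives the first part of (10). □

In the next two lemmas we fix sequences $v_m\in\mathcal S^\circ$ and $t_m\in\mathcal S$ that satisfy (9) and (10). Constants may depend on these sequences. Define
$$I=\bigcup_{z\in EQ(B,\mathcal S)}\operatorname{supp}z,\qquad X_j(m)=\sum_{k<m}\mu_kt_{k,j}.$$
For a solution $z$, (9) gives $D(z,v_m)\le D(z,v_l)+\epsilon_l$, so $D(z,v_m)$ converges. Since $h'(0+)=-\infty$, it follows that

$$\inf_mv_{m,i}>0\qquad\text{for } i\in I. \tag{11}$$

**Lemma 3.3**
Let $j\notin I$. Then $X_j(N)=o(T_N)$. If moreover $X_j(N)\to\infty$, then

$$X_j(N)\,\max_{m\le N}|h'(v_{m,j})|=o(T_N). \tag{12}$$

*Proof*
Since $j\notin I$, no solution lies in $\mathcal S^\circ$, and (6) holds.

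For small $\beta>0$, let $z^\beta$ solve the variational inequality for $\Psi$ on $\{t\in\mathcal S:t_j\ge\beta\}$. By linear programming duality there is $\lambda_\beta\ge0$ with
$$\langle\Psi(z^\beta),t-z^\beta\rangle\ge\lambda_\beta(t_j-\beta)\qquad\text{for all }t\in\mathcal S.$$
We have $\lambda_\beta>0$, since otherwise $z^\beta$ would solve (1) with $z^\beta_j>0$. By (6),
$$B(t,z^\beta)\le\lambda_\beta(\kappa\beta-t_j/\kappa).$$
Hence (9) gives, for $l\le m$,

$$D(z^\beta,v_m)\le D(z^\beta,v_l)+\epsilon_l+\frac{\lambda_\beta}{\kappa}\Big[\kappa^2\beta T_m-X_j(m)+X_j(l)\Big]. \tag{13}$$

Take $l=0$ and divide by $T_m$. This gives $\limsup_m X_j(m)/T_m\le\kappa^2\beta$. As $\beta$ is arbitrary, the first assertion follows.

Now suppose $X_j(N)\to\infty$, and set
$$\beta_N=\frac{X_j(N)}{4\kappa^2T_N}\to0,\qquad z^N=z^{\beta_N}.$$
By compactness, it suffices to prove (12) along any subsequence on which $z^N$ converges, say to $z^*$. Each $t\in\mathcal S^\circ$ satisfies $t_j\ge\beta_N$ for large $N$, so $\langle\Psi(z^*),t-z^*\rangle\ge0$. By density, $z^*$ is a solution.

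Consider the identity
$$D(z^N,v_m)-D(z^*,v_m)=\varphi(z^N)-\varphi(z^*)-\sum_ih'(v_{m,i})(z^N_i-z^*_i).$$
For $i\in I$, the factor $h'(v_{m,i})$ is bounded by (11). For $i\notin I$, we have $z_i^*=0$, $0\le z_i^N\to0$ and $-h'(v_{m,i})\ge|h'(v_{m,i})|-C$. Since $z_j^N\ge\beta_N$, we obtain

$$D(z^N,v_m)\ge D(z^*,v_m)+\beta_N|h'(v_{m,j})|-o(1) \tag{14}$$

as $N\to\infty$, uniformly in $m$.

Fix $l$, and take $N$ so large that $X_j(l)\le X_j(N)/4$. With $\beta=\beta_N$, the bracket in (13) is at most $X_j(N)/2$ for $l\le m\le N$, and at most $-X_j(N)/2$ for $m=N$. Adding these two instances of (13) eliminates the multiplier:
$$D(z^N,v_m)+D(z^N,v_N)\le2D(z^N,v_l)+2\epsilon_l\qquad(l\le m\le N).$$
Apply (14) to both terms on the left. The finitely many indices $m<l$ do not affect the limit below, because $\beta_N\to0$. Thus
$$\limsup_N\ \beta_N\max_{m\le N}|h'(v_{m,j})|\le2D(z^*,v_l)+2\epsilon_l-2\inf_{m\ge l}D(z^*,v_m).$$
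The right side tends to zero as $l\to\infty$, since $D(z^*,v_m)$ converges. This proves (12). □

**Lemma 3.4**
The sequence $\{v_m\}$ converges to a point of $EQ(B,\mathcal S)$.

*Proof*
We first record a consequence of (9). Let $u\in\mathcal S$ and $\varepsilon>0$, and suppose that $B(v_m,u)\le-2\varepsilon$ for $l\le m\le l'$. Since $B$ is Lipschitz, $B(t_m,u)\le-\varepsilon+C_\varepsilon\|t_m-v_m\|^2$ for these $m$. By (9) and (10),

$$\varepsilon\sum_{m=l}^{l'}\mu_m\le D(u,v_l)+C_\varepsilon, \tag{15}$$

with a constant independent of $l$ and $l'$.

*Step 1: a point near which the iterates spend a positive fraction of time.* We claim that
$$\liminf_N\ T_N^{-1}\sum_{m<N}\mu_mr(v_m)=0.$$
Otherwise, for some $c>0$, the partial sums of $\mu_m(r(v_m)-c)$ are bounded below. Since $\tau_m$ is nonincreasing, Abel summation shows that the partial sums of $\tau_m\mu_m(r(v_m)-c)$ are also bounded below. This contradicts (2) and (10).

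From now on, $N$ runs through a subsequence along which this lower limit is attained and the probability measures
$$\nu_N=T_N^{-1}\sum_{m<N}\mu_m\delta_{v_m}$$
converge weakly to some $\nu$. Passing to a further subsequence and relabelling coordinates, we may assume that
$$I=\{1,\dots,p\},\qquad X_{p+1}(N)\ge\dots\ge X_n(N).$$

Fix $z\in\operatorname{supp}\nu$. It is a cluster point of $\{v_m\}$, and $r(z)=0$ because $\int r\,d\nu=0$. By (10) and the Cauchy–Schwarz inequality, $\sum_{m<N}\mu_m\|t_m-v_m\|=o(T_N)$. Lemma 3.3 therefore gives $\int v_j\,d\nu(v)=0$ for $j>p$. Together with (11), this shows that $\operatorname{supp}z=I$. By Lemma 2.4, $B(z,\cdot)\ge0$ on the face $\mathcal S_p$.

Let $q\in\{p,\dots,n\}$ be the largest index such that $B(z,\cdot)\ge0$ on $\mathcal S_q$. Pseudomonotonicity gives $B(\cdot,z)\le0$ on $\mathcal S_q$. By Lemma 2.2, $B(t,z)\le C_0\sum_{i>q}t_i$ on $\mathcal S$ for some $C_0>0$. Put $c_m=C_0\mu_m\sum_{i>q}t_{m,i}$. Then (9) gives

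$$D(z,v_m)\le D(z,v_l)+\sum_{k=l}^{m-1}c_k+\epsilon_l. \tag{16}$$

*Step 2: the series $\sum c_m$ converges.* Suppose that it diverges. Then $q<n$. With $j=q+1$, the ordering of the coordinates gives
$$\sum_{m<N}c_m\le nC_0X_j(N).$$
Hence $X_i(N)\ge X_j(N)\to\infty$ for $p<i\le j$.

By maximality of $q$, there are $u\in\mathcal S_j$ and $\varepsilon>0$ with $B(z,u)=-3\varepsilon$. Since $h(s)$ and $sh'(s)$ are bounded on bounded intervals, (11) gives
$$D(u,v_m)\le C\Big(1+\sum_{p<i\le j}|h'(v_{m,i})|\Big).$$
Applying Lemma 3.3 to each of these coordinates, we get

$$X_j(N)\Big(1+\max_{m\le N}D(u,v_m)\Big)=o(T_N). \tag{17}$$

By (3), choose $\delta>0$ so that $D(z,v)\le3\delta$ implies $B(v,u)\le-2\varepsilon$. Choose $m_0$ with $\epsilon_{m_0}\le\delta$. Split $\{m_0,\dots,N-1\}$ into consecutive blocks, ending a block as soon as its sum of the $c_m$ exceeds $\delta$. There are at most $1+nC_0X_j(N)/\delta$ blocks.

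Call $m$ *close* if $D(z,v_m)\le\delta$. Consider a block that contains a close index. Let $l$ be its first close index and $l'$ its last index. Then $\sum_{k=l}^{l'-1}c_k\le\delta$, so (16) gives $D(z,v_m)\le3\delta$ for $l\le m\le l'$. By (15), the sum of $\mu_m$ over the close indices of the block is at most $(D(u,v_l)+C_\varepsilon)/\varepsilon$. Summing over the blocks and using (17), we obtain
$$\sum_{m<N,\ m\text{ close}}\mu_m=o(T_N).$$

On the other hand, (3) provides an open neighborhood $O$ of $z$ such that $m$ is close whenever $v_m\in O$. Since $\liminf_N\nu_N(O)\ge\nu(O)>0$, this is a contradiction.

*Step 3: convergence.* In (16), first let $m\to\infty$, and then let $l\to\infty$ along a subsequence with $v_l\to z$. Step 2 and (3) give $v_m\to z$. If $B(z,u)<0$ for some $u\in\mathcal S$, then (15) applies for some $\varepsilon$, some $l$ and every $l'\ge l$. This contradicts $T_m\to\infty$, so $z$ solves (1). □

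**Theorem 3.1**
Let $\varphi$ be of entropy type and let Assumptions 3.1–3.3 hold. Then the sequence $\{v_m\}$ of Algorithm 3.1 converges almost surely to a random point of $EQ(B,\mathcal S)$. The sequence $\{t_m\}$ converges to the same point in probability, and almost surely if $\{a_m\}$ is bounded.

*Proof*
Condition (7) follows from Assumption 3.2 and (4). The second bound in (4) gives
$$\big|\zeta_m+\tau_m\langle H(v_m)\Psi(v_m),a_m-\Psi(v_m)\rangle\big|\le C\tau_m^2(1+\|a_m\|^2).$$
Thus $\sum\mu_m\zeta_m$ is the sum of an $L^2$-bounded martingale and an almost surely absolutely convergent series. So (8) holds, and Lemmas 3.2 and 3.4 give the convergence of $\{v_m\}$. The claims about $\{t_m\}$ follow from $\|t_m-v_m\|\le C\tau_m\|a_m\|$. □

**Remark 3.2**
Case (a) requires no uniqueness, interiority, strict complementarity or error bound. If $B$ is pseudomonotone and satisfies (H₁), its linearization $\langle\Psi(v),t-v\rangle$ is pseudomonotone and has the same solutions. Such a problem can therefore be solved through case (b) whenever the boundary condition there holds.

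### 3.2. One observation per iteration

The extrapolation can also be built from the previous observation.

**Lemma 3.5**
Let $d_m$ be $\mathcal G_{m+1}$-measurable vectors, bounded in $L^2$, with $\mathbb E[d_m|\mathcal G_m]=-H(t_m)\Psi(t_m)$. Then (8) holds provided that

$$\begin{aligned}\mathbb E\|t_{m+1}-v_{m+1}-\tau_{m+1}d_m\|&\le C\tau_{m+1}(\tau_m+\mu_m),\\ \mathbb E\big[(1+\|d_m\|)\|v_{m+1}-t_m\|\big]&\le C(\tau_m+\mu_m).\end{aligned} \tag{18}$$

*Proof*
The variables $\xi_m=\langle\Psi(t_m),d_m\rangle+r(t_m)$ are martingale differences bounded in $L^2$. Hence $\sum\mu_{m+1}\tau_{m+1}\xi_m$ converges almost surely. Since $\Psi$ and $r$ are Lipschitz, (18) gives
$$\mathbb E|\zeta_{m+1}-\tau_{m+1}\xi_m|\le C\tau_{m+1}(\tau_m+\mu_m).$$
Finally,
$$\mu_{m+1}\tau_{m+1}(\tau_m+\mu_m)\le\mu_{m+1}\tau_{m+1}^2+C(\tau_m-\tau_{m+1})+C\mu_m\mu_{m+1},$$
and the right side is summable. □

**Theorem 3.2**
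Let $\varphi$ be of entropy type, let $B(v,t)=\langle\Psi(v),t-v\rangle$, and let Assumptions 3.1 and 3.3 hold. Starting from $t_0=v_0\in\mathcal S^\circ$, define
$$v_{m+1}=\arg\min_{t\in\mathcal S}\big(\mu_m\langle g_m,t\rangle+D(t,v_m)\big),\qquad t_{m+1}=\arg\min_{t\in\mathcal S}\big(\tau_{m+1}\langle g_m,t\rangle+D(t,v_{m+1})\big),$$
where $\mathbb E[g_m|\mathcal G_m]=\Psi(t_m)$ and $\sup_m\mathbb E\|g_m\|^2<\infty$. Then $\{v_m\}$ converges almost surely to a solution. If $\{g_m\}$ is bounded, $\{t_m\}$ converges almost surely to the same solution.

*Proof*
By (4), condition (7) holds and $\mathbb E\|v_{m+1}-t_m\|^2\le C(\tau_m+\mu_m)^2$. Put $d_m=-H(t_m)g_m$. Lemma 2.4 and (4) give
$$\|t_{m+1}-v_{m+1}-\tau_{m+1}d_m\|\le C\tau_{m+1}^2(1+\|g_m\|^2)+C\tau_{m+1}\|g_m\|\|v_{m+1}-t_m\|.$$
The Cauchy–Schwarz inequality now gives (18). Apply Lemmas 3.5, 3.2 and 3.4. The last assertion follows from (4). □

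Now consider a finite two-player zero-sum game, normalized so that the players receive $G_{ij}$ and $1-G_{ij}$, with $G_{ij}\in[0,1]$. The following rule combines the importance-weighted update of [1] with a reinforcement step of Cross type [4].

**Algorithm 3.2** (for one player with $k$ actions)

**Initialization:** Put $t_0=v_0=\mathbf 1/k$, $\tau_m=(m+1)^{-1/5}$ and $\mu_m=(m+1)^{-4/5}$.

**Step 1:** Draw an action $i$ from $t_m$, independently of the opponent given the past. Observe the resulting payoff $\pi_m\in[0,1]$.

**Step 2:** With $e_i$ the $i$th unit vector, put $g_m=-\pi_me_i/t_{m,i}$ and
$$v_{m+1}\propto v_m\exp(-\mu_mg_m),\qquad t_{m+1}=(1-\tau_{m+1}^2)\big[v_{m+1}+\tau_{m+1}\pi_m(e_i-v_{m+1})\big]+\tau_{m+1}^2\mathbf 1/k.$$

Thus the player has a small extra tendency to repeat her last action, in proportion to what it paid.

**Theorem 3.3**
If both players use Algorithm 3.2, the pair of mixed strategies they play converges almost surely to a Nash equilibrium.

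*Proof*
Stack the vectors of the two players. The operator $\Psi(x,y)=-(Gy,\ \mathbf 1-G^Tx)$ is monotone on the product of the simplices, and its solutions are the Nash equilibria. The update of $v_m$ is Step 2 of Algorithm 3.1 with the Kullback–Leibler distance. Assumption 3.3 holds, and
$$\mathbb E[g_m|\mathcal G_m]=\Psi(t_m),\qquad\mathbb E\|g_m\|\le C,\qquad\mathbb E\|g_m\|^2\le C\tau_m^{-2},\qquad\|t_m-v_m\|\le C\tau_m.$$
Since $\sum\mu_m^2\tau_m^{-2}<\infty$, condition (7) holds.

For each player put $d_m=\pi_m(e_i-t_m)$. These vectors are bounded. On a simplex, $H(t)=\operatorname{diag}(t)-tt^T$, so $\mathbb E[d_m|\mathcal G_m]=-H(t_m)\Psi(t_m)$. Moreover,
$$\|t_{m+1}-v_{m+1}-\tau_{m+1}d_m\|\le C\tau_{m+1}^2+\tau_{m+1}\|v_{m+1}-t_m\|,$$
and $\mathbb E\|v_{m+1}-t_m\|\le C(\tau_m+\mu_m)$ by (4). Hence (18) holds. Lemmas 3.5, 3.2 and 3.4 show that $v_m$, and therefore $t_m$, converges almost surely to an equilibrium. □

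**Remark 3.3**
The payoff-based methods of [2, 6] regularize the game and obtain rates for the duality gap. Theorem 3.3 gives no rate, but it needs no regularizing term in the payoffs.

## 4. Illustrative examples

All examples are monotone variational inequalities with affine $f_m$ and $\tilde f_m$. Multiplying an operator and its estimates by $s>0$ has the same effect as multiplying both step sequences by $s$. We write $J(p_1,p_2)=(p_2,-p_1)$.

### 4.1. The step size conditions are necessary

**Theorem 4.1**
Let $D$ be the Kullback–Leibler distance, and let $\{\tau_m\}$, $\{\mu_m\}$ be deterministic and positive, with $\{\tau_m\}$ nonincreasing. The following are equivalent:

1. Condition (2) holds.
2. For every polytope, every monotone $B$ satisfying (H₁), all estimates satisfying Assumption 3.2 and every $v_0\in\mathcal S^\circ$, the sequence $\{v_m\}$ of Algorithm 3.1 converges almost surely to a solution.

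In particular, statement 2 requires $\sup_m\tau_m/\mu_m=\infty$.

*Proof*
Theorem 3.1 gives one implication. Assume statement 2. Identify $[-1,1]^d$ with a product of simplices through $p_i\mapsto\big(\frac{1+p_i}2,\frac{1-p_i}2\big)$. In the coordinates of the cube, the algorithm reads
$$v_m=\tanh\theta_m,\qquad t_m=\tanh(\theta_m-\tau_ma_m),\qquad\theta_{m+1}=\theta_m-\mu_mg_m.$$

*First condition.* Take $d=1$, $\Psi=0$, $a_m=0$, and let the $g_m$ be independent fair signs. The events $\theta_m\to+\infty$ and $\theta_m\to-\infty$ are disjoint tail events of equal probability, so both are null. Hence $\sum\mu_mg_m$ converges almost surely, which forces $\sum\mu_m^2<\infty$.

Both step sequences are therefore bounded. By scaling, we may assume from now on that $\tau_m,\mu_m\le1/2$.

*Second condition.* Take $d=2$, $\Psi=J$, exact estimates and $v_0\ne0$. The only solution is $0$. The convex function $\Phi(\theta)=\sum_i\log\cosh\theta_i$ satisfies $\nabla\Phi(\theta_m)=v_m$ and $\|v_m\|^2\le2\Phi(\theta_m)$. Also $\|t_m-v_m\|\le\tau_m\|v_m\|$. Therefore
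$$\Phi(\theta_{m+1})\ge\Phi(\theta_m)-\mu_m\langle v_m,J(t_m-v_m)\rangle\ge(1-2\mu_m\tau_m)\Phi(\theta_m).$$
Convergence to $0$ forces $\sum\mu_m\tau_m=\infty$.

*Third condition.* Suppose that $\sum\mu_m\tau_m^2=\infty$. Take $d=3$ and let $\Psi$ be the gradient of the smooth convex function
$$\frac{y_1^2}{2+x}+\frac{y_2^2}{2-x}.$$
Let $g_m$ be exact. In *mode* $i\in\{1,2\}$, obtain $a_m$ by adding an independent fair sign to the $y_i$-component of $\Psi(v_m)$. Start at $v_0=0$ in mode 1. Switch to mode 2 when the $x$-coordinate of $v_m$ is at least $1/2$, and back to mode 1 when it is at most $-1/2$. Assumption 3.2 holds.

Write $t_m=(x'_m,y'_{m,1},y'_{m,2})$. Let $\chi_m$ indicate that the noise moves the perturbed coordinate of $\theta_m-\tau_m\Psi(v_m)$ in the direction of its sign, counting $0$ as positive. The $\chi_m$ are independent fair Bernoulli variables, so $\sum\mu_m\tau_m^2\chi_m=\infty$ almost surely. In mode $i$ we have $|y'_{m,i}|\ge\chi_m\tanh\tau_m$.

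Suppose that mode 1 persists from some time on. Then $\sum\mu_m(y'_{m,1})^2=\infty$. The $y_2$-coordinate is now free of noise. Since $2/(2-x)\in[2/3,2]$ and the steps are at most $1/2$, the $y_2$-coordinate of $\theta_m$ does not change sign, and its modulus decreases by at least $\frac23\mu_m|y'_{m,2}|$ at each step. Hence $\sum\mu_m|y'_{m,2}|<\infty$.

The $x$-coordinate of $\theta_m$ has increments at least
$$\mu_m\big((y'_{m,1})^2/9-(y'_{m,2})^2\big),$$
so it tends to $+\infty$. This forces a switch, a contradiction. The same argument applies to mode 2. Thus there are infinitely many switches almost surely, and $\{v_m\}$ does not converge. This proves (2).

Finally, a bounded ratio $\tau_m/\mu_m$ is incompatible with the first two conditions in (2). □

### 4.2. The Euclidean distance fails

Let $v=(p,\lambda)\in[-1,1]^2\times[0,1]^4$, and let $R\lambda=(\lambda_1-\lambda_3,\lambda_2-\lambda_4)$. At each call, the estimate is chosen independently and with equal probability from
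$$\Psi_1(v)=(Jp-R\lambda,\ -4R^Tp),\qquad\Psi_2(v)=(Jp-R\lambda,\ 4\cdot\mathbf 1+6R^Tp).$$
Their mean is
$$\Psi(v)=(Jp-R\lambda,\ 2\cdot\mathbf 1+R^Tp).$$
Its linear part is skew-symmetric, so $\Psi$ is monotone. Its last four components are at least $1$, so every solution has $\lambda=0$, and then $Jp=0$. The unique solution is $v=0$.

For every $s>0$, Theorem 3.1 applies to $s\Psi$ once the box is written with slack variables. Euclidean projections behave differently.

**Theorem 4.2**
Let $\{\tau_m\}$ be bounded, let $\sum\mu_m^2<\infty$, and let $\varepsilon>0$. There is $s_0>0$ with the following property. Run Algorithm 3.1 on this box with $D(z,v)=\frac12\|z-v\|^2$ and the samples $s\Psi_1,s\Psi_2$, where $0<s\le s_0$. If $\|p_0\|>1/2$ and $\|\lambda_0\|\le s_0$, then
$$\mathbb P\big(\|v_m\|\ge1/4\text{ for all }m\big)\ge1-\varepsilon.$$

*Proof*
Absorb $s$ into the steps. We may then assume that $\tau_m,\mu_m\le1/8$ and that $\Sigma=\sum\mu_m^2$ is as small as we wish. Write $v_m=(p_m,\lambda_m)$ and $t_m=(p'_m,\lambda'_m)$.

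The projection is nonexpansive. The last four components of $\Psi$ are at least $1$, and those of each sample have modulus at most $10$. Hence
$$\mathbb E\|\lambda_{m+1}\|^2\le\mathbb E\|\lambda_m\|^2-2\mu_m\mathbb E\|\lambda_m\|+400\mu_m^2,$$
and so

$$2\,\mathbb E\sum_m\mu_m\|\lambda_m\|\le\|\lambda_0\|^2+400\Sigma. \tag{19}$$

Let $\chi_m$ indicate that $\Psi_1$ is drawn in Step 1, and suppose that $\|p_m\|\le1/2$. Since $\|Jp-R\lambda\|\le3$ on the box, neither projection changes the $p$-coordinates. Comparing with the case $\lambda_m=0$ gives
$$\|\lambda'_m-4\tau_m\chi_m(R^Tp_m)_+\|\le\|\lambda_m\|.$$
Using $R(R^Tp)_+=p$ and $J^2=-\mathrm{Id}$, we obtain
$$p_{m+1}=\big(1+\mu_m\tau_m(4\chi_m-1)\big)p_m-\mu_mJp_m+\mu_mw_m,\qquad\|w_m\|\le2\|\lambda_m\|.$$
Since $Jp_m\perp p_m$, it follows that

$$\|p_{m+1}\|\ge\|p_m\|+\mu_m\tau_m(4\chi_m-2)\|p_m\|-2\mu_m\|\lambda_m\|. \tag{20}$$

The martingale
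$$M_m=\sum_{k<m}\mu_k\tau_k(4\chi_k-2)\|p_k\|\,\mathbf 1_{\{\|p_k\|\le1/2\}}$$
satisfies $\mathbb EM_m^2\le\Sigma$. Each entry into the disc $\{\|p\|\le1/2\}$ occurs at a point of norm at least $1/2-3\sqrt\Sigma$. Summing (20) from the most recent entry gives, for all $m$,
$$\|p_m\|\ge\tfrac12-3\sqrt\Sigma-2\sup_k|M_k|-2\sum_k\mu_k\|\lambda_k\|.$$
By Doob's inequality, (19) and Markov's inequality, the right side is at least $1/4$ with probability at least $1-\varepsilon$ when $\Sigma$ and $\|\lambda_0\|$ are small. □

The projection turns centered noise into a bias of order $\tau_m$, the same order as the damping produced by extrapolation. For an entropy-type kernel, (4) makes this bias of order $\tau_m^2$, and (2) makes its total effect finite.

## 5. Conclusions

On polytopes, separated parameters and an entropy-type distance make the extragradient algorithm converge almost surely for all smooth monotone equilibrium problems with unbiased noise of bounded variance. The guarantee is lost with the Euclidean distance, and it is lost for the Kullback–Leibler distance when the ratio of the parameters is bounded.

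We have not proved convergence rates. The analysis does not cover nonpolyhedral or infinite-dimensional sets, the Itakura–Saito distance, or nonmonotone pseudomonotone operators that are orthogonal to the polytope at a boundary point.
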